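# Reduction Beyond All Orders for Nonlocal HJB Equations in Multiscale Stochastic Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discounted control problems for slow-fast systems with additive isotropic stable noises, of index $1<\alpha<2$ in the slow equation and $1<\alpha_2\le2$ in the fast one. The control may enter both drifts. Apart from a dissipative part of the fast drift, the coefficients are bounded and Lipschitz. We prove that the fast variable can be eliminated from the Hamilton–Jacobi–Bellman (HJB) equation with error $\exp(-c\varepsilon^{-\kappa})$, where $\kappa>0$, outside a vanishing terminal layer and uniformly in the horizon. The reduced equation is the averaged equation plus a small, implicitly defined nonlocal term. It is autonomous, of Isaacs type, and satisfies the comparison principle. One equation serves all terminal payoffs with a given bound, and it yields the full value function and near-optimal feedbacks to the same accuracy. For Brownian slow noise the statement is false: in a linear example, every order-preserving reduction has error at least of order $\varepsilon^6$.

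## 1. Introduction.

Consider the controlled slow-fast system

$$
\begin{cases}
dX_s=b(X_s,Y_s,v_s)\,ds+dZ^1_s, & X_0=x\in\mathbb R^n,\\[2pt]
dY_s=\varepsilon^{-1}\big[c_0(Y_s)+c(X_s,Y_s,v_s)\big]ds+\varepsilon^{-1/\alpha_2}dZ^2_s, & Y_0=y\in\mathbb R^m.
\end{cases}\tag{1.1}
$$

The Lévy processes $Z^1,Z^2$ are independent, with generators $-(-\Delta)^{\alpha/2}$ and $-(-\Delta)^{\alpha_2/2}$. The control $v$ is progressively measurable, with values in a compact metric space $\mathbb U$. Given a discount rate $\lambda>0$ and a horizon $t$, the controller maximizes

$$
J(v;t,x,y)=\mathbb E\Big[e^{-\lambda t}g(X_t,Y_t)-\int_0^te^{-\lambda s}L(X_s,Y_s,v_s)\,ds\Big].
$$

We write the value function as $u(t)=S_tg$, so that $t$ is the time remaining. It solves

$$
\partial_tu=\mathcal L_1u+\varepsilon^{-1}\mathcal L_2u+H(x,y,\nabla_xu,\varepsilon^{-1}\nabla_yu)-\lambda u,\qquad u(0)=g,\tag{1.2}
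$$

where $\mathcal L_1=-(-\Delta_x)^{\alpha/2}$, $\mathcal L_2=-(-\Delta_y)^{\alpha_2/2}+c_0\cdot\nabla_y$, and

$$
H(x,y,p,q)=\max_{v\in\mathbb U}\big[b(x,y,v)\cdot p+c(x,y,v)\cdot q-L(x,y,v)\big].
$$

Averaging replaces (1.2) by an equation in $x$ alone. For diffusions this theory was developed by Alvarez and Bardi [3], Borkar and Gaitsgory [7], and Bardi and Kouhkouh [5], among others. Fast jump processes were treated in [4]. Our starting point is the work of Zhang, Zhang and Zhang [25] on stable noises with an uncontrolled fast variable. They study the convergence of the value function, and give an algebraic rate when the data are smooth and the control is decoupled from $y$. Without control, Sun, Xie and Xie [21] obtained weak order one; see [23] for multiplicative noise and [8] for rates in periodic homogenization.

The averaged equation cannot in general be more accurate than order $\varepsilon$. We therefore ask a different question: *how accurately can any dynamic programming equation in the slow variable reproduce (1.2)?*

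For smooth problems, asymptotic expansions give higher accuracy [16, 1]. Closing such an expansion into one equation, however, produces derivatives of order three and higher. These are incompatible with the maximum principle, an obstruction associated with Pawula [20]. Related failures appear as negative transition rates in reduced master equations [13], and as loss of complete positivity at fourth order in quantum adiabatic elimination [22]. Control adds a second difficulty: $H$ is only Lipschitz, so the higher terms of the expansion need not exist.

We show that stable slow noise with $1<\alpha<2$ overcomes both difficulties. Under the boundedness and Lipschitz assumptions of Section 2, and after a short layer, the value function obeys a closed equation with a comparison principle, up to an error smaller than every power of $\varepsilon$. Without control or running cost, the entire correction to averaging is a small bounded change in the jump intensity of $X$. We also show that no such theorem holds for $\alpha=2$. We know of no earlier order-preserving reduction of (1.2) with this accuracy, even in the uncontrolled case.

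The result is an approximate slow manifold theorem in the spirit of Fenichel [10]. Slow manifolds for PDEs are studied in [14, 17], and exponentially accurate approximate inertial manifolds in [9]; see also the survey [24]. The additional requirement here is that the reduced flow preserve order. To meet it, we bound the correction by a weighted $L^1$ norm whose weight is dominated by the stable Lévy kernel. The bound comes from a localized Carleman estimate, based on the convex time weights used for backward uniqueness [18, 2]. We then apply McShane's extension formula [19]. The relation between comparison principles and min–max formulas is due to Guillen and Schwab [11].

Section 2 states the results. Section 3 treats the fast variable, Section 4 constructs the reduced equation, and Section 5 proves the lower bounds. Section 6 lists what remains open. Two lemmas of a standard nature are proved in the appendices.

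We use the following notation. The Lévy density of $Z^1$ is $\nu(z)=C_{n,\alpha}|z|^{-n-\alpha}$. The space $C_b^1$ consists of bounded functions with bounded continuous gradient, and $\|\cdot\|$ is the supremum norm. We put

$$
V(y)=(1+|y|^2)^{1/2},\qquad |h|_V=\sup_y\frac{|h(y)|}{V(y)},\qquad \omega(z)=(1+|z|)^{-n-\alpha},
$$

$$
I_x(W)=\int_{\mathbb R^n}|W(x+z)-W(x)|\,\omega(z)\,dz .
$$

A *solution* of an evolution equation satisfies Duhamel's formula and, together with its spatial gradient, is bounded and continuous on bounded time intervals. Constants $C$ never depend on $\varepsilon$, $g$ or the horizon.

## 2. Assumptions and the main results

We fix $K_0,\beta>0$ and $K_1\ge0$.

$(\mathbf A_{c})$: The field $c_0$ is smooth, its derivatives of positive order are bounded, and $c_0(y)\cdot y\le K_0-\beta|y|^2$.

$(\mathbf A_{b,L})$: The functions $b,c,L$ are continuous. Uniformly in $v$, the drifts $b,c$ are bounded by $K_0$ and $K_0$-Lipschitz in $(x,y)$. The cost $L$ is bounded by $K_1$ and $K_1$-Lipschitz in $(x,y)$.

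$(\mathbf A_g)$: The payoff belongs to $\mathcal B=\{g\in C_b^1(\mathbb R^{n+m}):\|g\|\le R\}$, where $R>0$ is fixed and $R\ge K_1/\lambda$.

**Remark 1.** No bound on $\nabla g$ enters our constants, and no decoupling is assumed. Unlike [25], we do not allow linear growth in $x$. A fast drift $\tilde c(x,y)$ as in [25] is covered when $\tilde c(x,y)-\tilde c(0,y)$ is bounded.

Fix any probability density $\pi\in C_c^\infty(\mathbb R^m)$ and write $\pi h=\int h(y)\pi(y)\,dy$. The reduced unknown is $\pi S_tg$, the expected value of the problem when $Y_0$ has law $\pi$.

For frozen $(x,p)$, let $w=w^{x,p}$ solve the cell problem

$$
\partial_rw=\mathcal L_2w+H(x,y,p,\nabla w),\qquad w(0)=0.\tag{2.1}
$$

The effective Hamiltonian is $\bar H(x,p)=\lim_{r\to\infty}\pi w(r)/r$, which exists by Lemma 3.4. If $c$ does not depend on $v$, this is the average of $\max_v[b\cdot p-L]$ against the invariant law of the frozen process, as in [25].

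Set $\mathcal Ju=(u,\nabla_xu,\varepsilon^{-1}\nabla_yu)$. A Borel map $(p,q)(t,x,y)$ and a horizon $T$ define a *sampled feedback* $v^h$ as follows. At each time $s=0,h,2h,\dots$, take a Borel selection of a maximizer in $H\big(X_s,Y_s,(p,q)(T-s,X_s,Y_s)\big)$, and hold it until time $s+h$. Finally, let

$$
\theta=\frac{\alpha-1}{2\alpha^2},\qquad \kappa=\frac{(\alpha-1)^2}{\alpha^2(n+\alpha)} .
$$

**Theorem 2.1.** *Let $1<\alpha<2$, $1<\alpha_2\le2$, $\lambda>0$, and assume $(\mathbf A_c)$, $(\mathbf A_{b,L})$, $(\mathbf A_g)$. There are $C,c_*,\varepsilon_0>0$ such that, for each $\varepsilon<\varepsilon_0$, there exist a time $0<\tau\le\varepsilon^{\theta(2-\alpha)/(n+\alpha)}$ and an operator $G^\varepsilon$ from $C_b^1(\mathbb R^n)$ to bounded Borel functions, both independent of $g$, with the following properties. Write $\eta=\exp(-c_*\varepsilon^{-\kappa})$.*

*(i) We have $\|G^\varepsilon[W]\|\le C\varepsilon^\theta(1+\|W\|)$ and*

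$$
|G^\varepsilon[W_1](x)-G^\varepsilon[W_2](x)|\le C|\nabla(W_1-W_2)(x)|+C\varepsilon^\theta I_x(W_1-W_2).\tag{2.2}
$$

*The reduced equation*

$$
\partial_tW=\mathcal L_1W+\bar H(x,\nabla W)+G^\varepsilon[W]-\lambda W\tag{2.3}
$$

*has a unique solution for every initial datum in $C_b^1$, and its semigroup $\mathcal R_t$ preserves order.*

*(ii) For $g\in\mathcal B$, let $W(t)=\mathcal R_{t-\tau}\,\pi S_\tau g$. Then*

$$
\sup_{t\ge\tau}\|\pi S_tg-W(t)\|\le\eta .
$$

*(iii) There is a map $\Psi^\varepsilon$, independent of $g$, such that $|\Psi^\varepsilon[W_1]-\Psi^\varepsilon[W_2]|(x,y)\le C\varepsilon^{-\theta}V(y)\|W_1-W_2\|$ and*

$$
\big|\mathcal JS_tg-\Psi^\varepsilon[W(t)]\big|(x,y)\le\eta V(y),\qquad t\ge\tau .
$$

*(iv) Let $v^h$ use the gradient components of $\Psi^\varepsilon[W(t)]$ for $t\ge\tau$, and those of $\mathcal JS_tg$ for $t<\tau$. Then, for every $T$,*

$$
\limsup_{h\to0}\big[S_Tg(x,y)-J(v^h;T,x,y)\big]\le\eta V(y).
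$$

*(v) If $b,c$ do not depend on $v$ and $L=0$, one can choose*

$$
G^\varepsilon[W](x)=\int\big(W(x+z)-W(x)\big)j^\varepsilon(x,z)\,dz,\qquad |j^\varepsilon(x,z)|\le C\varepsilon^\theta\omega(z).
$$

*The reduced generator is then linear, with the averaged drift and the positive jump kernel $\nu+j^\varepsilon$.*

**Remark 2.** Put $\mathcal F[W]=\bar H(\cdot,\nabla W)+G^\varepsilon[W]$. Since $\bar H$ is Lipschitz in $p$, estimate (2.2) gives, with $D=W-W'$,

$$
\mathcal F[W](x)=\min_{W'\in C_b^1}\ \max_{|\xi|\le C,\ |j|\le C\varepsilon^\theta\omega}\Big\{\mathcal F[W'](x)+\xi\cdot\nabla D(x)+\int\big(D(x+z)-D(x)\big)j(z)\,dz\Big\}.
$$

Thus (2.3) is an Isaacs equation with bounded drifts, whose jump kernels lie between $(1-C\varepsilon^\theta)\nu$ and $(1+C\varepsilon^\theta)\nu$. The operators $G^\varepsilon,\Psi^\varepsilon$ and the datum $\pi S_\tau g$ are defined using (1.2) only on the interval $[0,\tau]$.

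The next theorem shows that jumps in the slow noise are essential, and that an exact reduction is impossible in general.

**Theorem 2.2.** *Let $n=m=1$, $\alpha_2=2$, $c_0(y)=-y$, $c=L=0$, $R=1$, and $b(y)=\sin(\vartheta y)/\vartheta$ with $\vartheta>0$ fixed and small. Fix $t_*>0$.*

*(i) Let $\alpha=2$. There is $c_1>0$ such that, for all small $\varepsilon$, there is $s>0$ for which every order-preserving map $\mathcal T$ from $C_b^1(\mathbb R)$ to bounded functions satisfies*

$$
\sup_{g\in\mathcal B}\|\mathcal T(\pi S_{t_*}g)-\pi S_{t_*+s}g\|\ge c_1\varepsilon^6 .
$$

*(ii) Let $1<\alpha\le2$ and $\int y\pi(y)\,dy\ne0$. For all small $\varepsilon$, some $g\in\mathcal B$ satisfies $\pi S_{t_*}g=0$ and $\|\pi S_{2t_*}g\|\ge e^{-2t_*/\varepsilon}$.*

For $1<\alpha<2$ and $\mathcal T=\mathcal R_s$, the supremum in (i) is at most $\eta$. This follows from Theorem 2.1(ii), applied to $S_{t_*-\tau}g$.

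## 3. Relaxation of the fast variable

Throughout Sections 3 and 4, the hypotheses of Theorem 2.1 hold.

### 3.1. Mixing and the value function

Let $P_s=e^{s\mathcal L_1}$ and $Q_r=e^{r\mathcal L_2}$. The density $\mathsf p_s$ of $P_s$ satisfies the standard estimates (see [6])

$$
\mathsf p_s(z)\asymp\frac{s}{(s^{1/\alpha}+|z|)^{n+\alpha}},\qquad s^{1/\alpha}|\nabla\mathsf p_s|+s|\partial_s\mathsf p_s|\le C\mathsf p_s,\qquad \lim_{s\to0}\frac{\mathsf p_s(z)}s=\nu(z).\tag{3.1}
$$

We also use X. Zhang's gradient estimate [26, Theorem 1.1]: for $q>1$ and $0<r\le1$,

$$
|\nabla Q_rh|\le C_q\,r^{-1/\alpha_2}(Q_r|h|^q)^{1/q}.\tag{3.2}
$$

It is stated for $h\in C_b^1$ and extends to bounded continuous $h$ by approximation. For $\alpha_2=2$ it follows from the Bismut–Elworthy–Li formula.

**Lemma 3.1.** *Let $e(r,y)$ be a Borel vector field, smooth in $y$ with bounded derivatives, with $|e|\le K_0$. Let $T_{r,r'}$ be the transition operators of $\mathcal L_2+e\cdot\nabla$. There are $C,\gamma>0$, independent of $e$, such that for bounded continuous $h$ and $r>0$,*

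$$
|T_{0,r}h-\pi T_{0,r}h|_V\le Ce^{-2\gamma r}|h|_V,\qquad |\nabla T_{0,r}h|_V\le Cr^{-1/\alpha_2}e^{-2\gamma r}|h|_V .
$$

**Lemma 3.2.** *For $g\in C_b^1$, the value function is the unique solution $u$ of (1.2). If $|(p,q)-(\nabla_xu,\varepsilon^{-1}\nabla_yu)|\le\delta V(y)$ everywhere, then the sampled feedback built from $(p,q)$ satisfies*

$$
\limsup_{h\to0}\,[u(T,x,y)-J(v^h;T,x,y)]\le C\delta V(y).
$$

The proofs are in Appendices A and B. In particular, $S_t$ is a semigroup. Since $R\ge K_1/\lambda$, it maps $\mathcal B$ into itself.

### 3.2. The linearized equation

Differences of solutions will lead to the problem

$$
\partial_t\varphi=\mathcal L_1\varphi+\varepsilon^{-1}\mathcal L_2\varphi+f_1+f_2\quad\text{on }[-\tau,0],\qquad \varphi(-\tau)=0,\qquad |f_2|\le K_0\varepsilon^{-1}|\nabla_y\varphi|,\tag{3.3}
$$

with $f_1,f_2$ bounded and continuous. We extend $\varphi,f_1,f_2$ by zero to $t<-\tau$.

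Let $\ell h=\int h\,\mathcal L_2^*\pi\,dy$. Then $\ell1=0$ and $|\ell h|\le C|h|_V$, because $\mathcal L_2^*\pi=O(|y|^{-m-\alpha_2})$ and $\alpha_2>1$. Define the following functions of $(t,x)$:

$$
\Phi=\pi\varphi,\qquad N=\pi(f_1+f_2)+\varepsilon^{-1}\ell\varphi,\qquad F=|f_1|_V .
$$

With $a=1/\min(\alpha,\alpha_2)<1$, put

$$
k(s,z)=\varepsilon^{-1}(s/\varepsilon)^{-a}e^{-\gamma s/\varepsilon}\mathsf p_s(z),\qquad (k*F)(t,x)=\int_0^\infty\!\!\int k(s,z)F(t-s,x-z)\,dz\,ds .
$$

**Lemma 3.3.** *For any $\varepsilon,\tau>0$, a solution of (3.3) satisfies $\partial_t\Phi=\mathcal L_1\Phi+N$. Moreover, pointwise in $(t,x)$ and with $C$ independent of $\tau$,*

$$
|\varphi-\Phi|_V+|\nabla_y\varphi|_V\le C\varepsilon\,k*F,\qquad |N|\le C(F+k*F),\tag{3.4}
$$

$$
|\nabla_x\varphi-\nabla\Phi|_V\le C\varepsilon^{1-1/\alpha}\,k*(F+k*F).\tag{3.5}
$$

*Proof.* Duhamel's formula reads

$$
\varphi(t)=\int_0^\infty(P_s\otimes Q_{s/\varepsilon})(f_1+f_2)(t-s)\,ds.\tag{3.6}
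$$

Apply $\pi$, insert $\pi Q_rh=\pi h+\int_0^r\ell Q_{r'}h\,dr'$, and use Fubini's theorem. This gives $\Phi(t)=\int_0^\infty P_sN(t-s)\,ds$.

Next, mollify the continuous fields $\varepsilon f_2\nabla_y\varphi/(|\nabla_y\varphi|^2+j^{-1})$. We obtain smooth fields $e_j$, with bounded derivatives and $|e_j|\le K_0$, such that

$$
f^j:=f_1+f_2-\varepsilon^{-1}e_j\cdot\nabla_y\varphi\longrightarrow f_1
$$

boundedly and locally uniformly. Since $V\to\infty$ at infinity, $|f^j|_V\to F$ boundedly and pointwise.

Fix $(t,x)$ and let $X_s=x+Z_s^1$. For each path of $X$, let $T^X$ be the operators of Lemma 3.1 for the field $e_j(t-\varepsilon r,X_{\varepsilon r},y)$. Itô's formula, justified as in Appendix B, and the independence of the noises give

$$
\varphi(t,x,\cdot)=\mathbb E\int_0^{t+\tau}T^X_{0,s/\varepsilon}\big[f^j(t-s,X_s,\cdot)\big]\,ds .
$$

Apply Lemma 3.1 and let $j\to\infty$. This proves the first bound in (3.4). Consequently $|f_2|_V\le Ck*F$. The bound for $N$ follows, since $\ell\varphi=\ell(\varphi-\Phi)$.

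Finally, apply $\nabla_x(1-\pi)$ to (3.6). Then (3.1) and the first estimate of Lemma 3.1, with $e=0$, give (3.5). ∎

### 3.3. The effective Hamiltonian

**Lemma 3.4.** *Let $w=w^{x,p}$ and $M=K_0|p|+K_1$, and put*

$$
\bar H_r(x,p)=\frac d{dr}\pi w(r)=\pi H(x,\cdot,p,\nabla w(r))+\ell w(r).
$$

*Then $|w(r)|\le Mr$ and $|\nabla w(r)|_V\le CM$. The limit $\bar H$ exists, is continuous, and is $K_0$-Lipschitz in $p$. For $r\ge2$ we have $|\bar H_r-\bar H|\le CMe^{-\gamma r}$.*

*Proof.* As in Lemma 3.2, $w$ is the value of a control problem with running reward $b\cdot p-L$. Hence $|w(r)|\le Mr$, and $w(r)$ is $K_0r$-Lipschitz in $p$.

We apply Lemma 3.3 three times, with $\varepsilon=1$, to time translates of functions of $(r,y)$ alone. For $w$ itself, $f_1=H(x,y,p,0)$, which gives $|\nabla w|_V\le CM$.

For $0\le h\le1$, multiply $w(\cdot+h)-w$ by a cutoff that rises from $0$ to $1$ on $[0,1]$. Then $f_1$ is bounded by $CM$ and supported in that time interval. Thus $|\bar H_{r+h}-\bar H_r|\le CMe^{-\gamma r}$ for $r\ge2$, and summation proves convergence at the stated rate.

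For $w^{x,p}-w^{x',p}$ we have $|f_1|_V\le CM|x-x'|$. Hence $|\bar H(x,p)-\bar H(x',p)|\le CM|x-x'|$. ∎

## 4. Construction of the reduced equation

Lemma 3.3 controls the fast dependence through the recent past. To close the equation, we must control that past by the present value $\Phi(0,\cdot)$.

### 4.1. A Carleman estimate

Let $\rho\in(0,1)$ be a small constant, fixed below independently of $\varepsilon$. Put

$$
\Lambda=\varepsilon^{-\theta\alpha/(n+\alpha)},\qquad \tau=\rho^2\Lambda^{1-2/\alpha},\qquad \psi(t)=\Lambda t+\frac{\Lambda t^2}{2\tau}\quad(-\tau\le t\le0),
$$

and extend $\psi$ as a constant to $t\le-\tau$. Then $\tau=\rho^2\varepsilon^{\theta(2-\alpha)/(n+\alpha)}$ and

$$
\Lambda^{1+n/\alpha}=\varepsilon^{-\theta},\qquad \Lambda\tau=\rho^2\varepsilon^{-\kappa},\qquad 0\le\psi'\le\Lambda,\qquad \psi(-\tau/2)=-\tfrac38\Lambda\tau .\tag{4.1}
$$

On $(-\tau,0)$ we have $\psi''=\rho^{-2}\Lambda^{2/\alpha}$. Note that $\theta\le1/8$ and $\Lambda\le\varepsilon^{-\theta}$. We take $\varepsilon$ so small that $\Lambda\le\gamma/(2\varepsilon)$, $\Lambda^{1/\alpha-1}\le\rho$ and $\Lambda\tau\ge1$.

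**Lemma 4.1.** *Let $w\in C([-\tau,0];L^2(\mathbb R^n))$, with $w(-\tau)=0$, $w(0)\in L^1$, and $h=\partial_tw-\mathcal L_1w\in L^2$. Then, in space-time $L^2$ norms,*

$$
\Lambda^{1/\alpha}\|e^\psi w\|_2+\|e^\psi\nabla w\|_2\le C(n,\alpha)\,\rho\,\big(\|e^\psi h\|_2+\varepsilon^{-\theta/2}\|w(0)\|_{L^1}\big).
$$

*Proof.* Take the Fourier transform in $x$ and set $z=e^\psi\hat w$. Then $e^\psi\hat h=z'+(|\xi|^\alpha-\psi')z$. Squaring and integrating by parts in time gives

$$
\int|e^\psi\hat h|^2dt+(\Lambda-|\xi|^\alpha)|\hat w(0,\xi)|^2=\int|z'|^2dt+\int\big[\psi''+(|\xi|^\alpha-\psi')^2\big]|z|^2dt .
$$

We claim that

$$
(\Lambda^{1/\alpha}+|\xi|)^2\le C\rho^2\big[\psi''+(|\xi|^\alpha-\psi')^2\big].
$$

If $|\xi|^\alpha\le2\Lambda$, this follows from the value of $\psi''$. Otherwise, $|\xi|^\alpha-\psi'\ge|\xi|^\alpha/2\ge|\xi|/(2\rho)$, which proves the claim. Now integrate in $\xi$ and use

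$$
\int(\Lambda-|\xi|^\alpha)_+|\hat w(0,\xi)|^2d\xi\le C\Lambda^{1+n/\alpha}\|w(0)\|_{L^1}^2 .\qquad\blacksquare
$$

### 4.2. Recovering the recent past

For $i\in\mathbb Z^n$, let $D_i=i+[-1,1]^n$. For functions that vanish when $t<-\tau$, define

$$
[h]_q=\sum_i\omega(i)\,\|e^\psi h\|_{L^q([-\tau,0]\times D_i)},
$$

using the true supremum when $q=\infty$. Suppose that a kernel $j(s,z)$ satisfies

$$
\|e^{\Lambda s}j\|_{L^{1/(1-\sigma)}((0,\infty)\times D_i)}\le A\,\omega(i)\quad\text{for all }i .
$$

Then

$$
[j*h]_{q'}\le CA\,[h]_q,\qquad 1/q'=1/q-\sigma.\tag{4.2}
$$

This follows from Young's inequality on pairs of cubes, the bound $\psi(t)-\psi(t-s)\le\Lambda s$, and $\sum_i\omega(i)\omega(i'-i)\le C\omega(i')$. By (3.1), the kernel $k$ qualifies with $\sigma=0$ and $A=C$.

For $h\ge0$ on $(-\infty,0]\times\mathbb R^n$, write $\langle h\rangle=h(0,0)+(k*h)(0,0)$. If $h$ vanishes for $t<-\tau$, then $\langle h\rangle\le C[h]_\infty$.

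**Proposition 4.2.** *There is $\rho>0$ such that the following holds for small $\varepsilon$. Let $\varphi$ solve (3.3) with $|f_1|\le K_0|\nabla_x\varphi|+d(t)$. Put*

$$
d_*=\sup_{[-\tau,0]}e^\psi d,\qquad E=\int|\Phi(0,z)|\,\omega(z)\,dz+d_*,\qquad p=\nabla\Phi(0,0).
$$

*Then*

$$
|p|\le C\varepsilon^{-\theta}E,\qquad \big\langle|\nabla_x\varphi-p|_V\big\rangle\le C\varepsilon^\theta E,\qquad \langle F\rangle\le C\big(|p|+\varepsilon^\theta E+d_*\big).\tag{4.3}
$$

*Proof.* Set $A_q=\Lambda^{1/\alpha}[\Phi]_q+[\nabla\Phi]_q$. All norms below are finite, since the functions are bounded. There are four steps.

**Step 1** (a scalar inequality). By (3.5) and (4.2),

$$
[F]_q\le K_0[\nabla\Phi]_q+C\varepsilon^{1-1/\alpha}[F]_q+Cd_* .
$$

Absorb the middle term and use (3.4). For $2\le q\le\infty$ we get

$$
[F]_q+[N]_q\le C\big([\nabla\Phi]_q+d_*\big).\tag{4.4}
$$

**Step 2** (localization). Choose a smooth cutoff $\chi$, equal to $1$ on $D_0$ and supported in $[-2,2]^n$. Let $\chi_i=\chi(\cdot-i)$. Then $(\partial_t-\mathcal L_1)(\chi_i\Phi)=\chi_iN-\Gamma_i$ in distributions, where

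$$
\Gamma_i(t,x)=\mathrm{p.v.}\!\int\big(\chi_i(x+z)-\chi_i(x)\big)\Phi(t,x+z)\,\nu(z)\,dz .
$$

For $|z|\le1$, subtract and add $\Phi(t,x)$, and use the symmetry of $\nu$. Omitting $t$, we find

$$
\begin{aligned}
|\Gamma_i(x)|\le{}&C\mathbf 1_{\{|x-i|_\infty\le3\}}\Big(|\Phi(x)|+\int_{|z|\le1}\!\int_0^1|\nabla\Phi(x+sz)|\,ds\,|z|^2\nu(z)\,dz+\int|\Phi(x+z)|\,\omega(z)\,dz\Big)\\
&+C\omega(x-i)\|\chi_i\Phi\|_{L^1}.
\end{aligned}
$$

Minkowski's inequality and the convolution bound for $\omega$ give

$$
\sum_i\omega(i)\|e^\psi\Gamma_i\|_2\le C\big([\Phi]_2+[\nabla\Phi]_2\big).
$$

Apply Lemma 4.1 to each $\chi_i\Phi$, sum with weights $\omega(i)$, and use (4.4). This yields

$$
A_2\le C\rho\,\big(A_2+\varepsilon^{-\theta/2}E\big),
$$

with $C$ independent of $\rho$. We now fix $\rho$ so that $C\rho\le1/2$. Then $A_2\le C\varepsilon^{-\theta/2}E$.

**Step 3** (from $L^2$ to $L^\infty$). The equation for $\Phi$ can be written as

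$$
\Phi(t)=\int_0^\infty e^{-2\Lambda s}P_s(N+2\Lambda\Phi)(t-s)\,ds .
$$

Choose an integer $l$ such that $\sigma=1/(2l)<(\alpha-1)/(n+\alpha)$. Consider the kernel

$$
j=e^{-2\Lambda s}\big(\Lambda^{1/\alpha}\mathsf p_s+|\nabla\mathsf p_s|\big).
$$

The restriction on $\sigma$ makes the global $L^{1/(1-\sigma)}$ norm of $e^{\Lambda s}j$ finite. By scaling, this norm equals $C\Lambda^{1/\alpha-1+\sigma(1+n/\alpha)}$. For $|z|\ge1$ we have $\mathsf p_s(z)\le Cs\,\omega(z)$, which supplies the factor $\omega(i)$ on distant cubes. Hence (4.2) and (4.4) give

$$
A_{q'}\le C\Lambda^{1/\alpha-1}\varepsilon^{-\theta\sigma}\big([N]_q+\Lambda[\Phi]_q\big)\le C\varepsilon^{-\theta\sigma}(A_q+d_*).
$$

Starting from $q=2$ and iterating $l$ times, we obtain

$$
B:=[\nabla\Phi]_\infty+[N]_\infty+[F]_\infty\le C\varepsilon^{-\theta}E.\tag{4.5}
$$

This proves the first bound in (4.3).

**Step 4** (the gradient varies little on the fast scale). Let $h=\varepsilon^{1/\alpha}\le1/\Lambda$ and $\Theta(t)=\nabla P_h\Phi(t-h)$. Then

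$$
\nabla\Phi(t)-\Theta(t)=\int_0^h\nabla P_sN(t-s)\,ds,\qquad \partial_t\Theta(t)=(\partial_hP_h)\nabla\Phi(t-h)+\nabla P_hN(t-h).
$$

For $|x|\le1$ and $t\le0$, estimate (3.1) therefore gives

$$
h^{1/\alpha-1}|\nabla\Phi-\Theta|+h^{1/\alpha}|\nabla\Theta|+h|\partial_t\Theta|\le Ce^{\Lambda|t|}B .
$$

Consequently, for $|z|\le1$ and $s\ge0$,

$$
|\nabla\Phi(-s,z)-p|\le Ce^{\Lambda s}\big(h^{1-1/\alpha}+|z|h^{-1/\alpha}+s/h\big)B .
$$

Against the measure $e^{\Lambda s}k\,dz\,ds$, the functions $1$, $|z|$, $s$ have integrals at most $C$, $C\varepsilon^{1/\alpha}$, $C\varepsilon$. So the region $|z|\le1$ contributes at most $C\varepsilon^{(\alpha-1)/\alpha^2}B=C\varepsilon^{2\theta}B$ to $\langle|\nabla\Phi-p|\rangle$. The region $|z|>1$ contributes at most $C\varepsilon B$, because $\mathsf p_s\le Cs\,\omega$ there.

By (3.5), we also have $\langle|\nabla_x\varphi-\nabla\Phi|_V\rangle\le C\varepsilon^{1-1/\alpha}B$. Together with (4.5), this proves the second bound in (4.3). The third follows from the hypothesis on $f_1$. ∎

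### 4.3. Proof of Theorem 2.1

Let $\mathcal M=S_\tau\mathcal B$. Then $S_tg\in\mathcal M$ for all $g\in\mathcal B$ and $t\ge\tau$. For $u\in C_b^1(\mathbb R^{n+m})$, define the continuous functions

$$
\mathcal N[u]=\pi H(x,\cdot,\nabla_xu,\varepsilon^{-1}\nabla_yu)+\varepsilon^{-1}\ell u,\qquad \mathcal D[u]=\mathcal N[u]-\bar H(x,\nabla\pi u).
$$

The computation following (3.6) shows that $U(t)=\pi S_tg$ satisfies

$$
\partial_tU=\mathcal L_1U+\bar H(x,\nabla U)+\mathcal D[S_tg]-\lambda U.\tag{4.6}
$$

Our hypotheses are invariant under translation in $x$, so it suffices to prove pointwise estimates at $x=0$.

Choose a smooth $\zeta:[-\tau,0]\to[0,1]$ with $\zeta(-\tau)=0$, $\zeta=1$ on $[-\tau/2,0]$, and $|\zeta'|\le C/\tau$. By (4.1),

$$
e^\psi|\zeta'|\le C\eta_0,\qquad \eta_0:=\tau^{-1}\exp\big(-\tfrac38\rho^2\varepsilon^{-\kappa}\big).
$$

For $u=S_\tau g$ and $-\tau\le t\le0$, put $\hat u(t)=e^{\lambda t}S_{\tau+t}g-(\pi u)(0)$. This function solves (1.2) without the discount term and with the Hamiltonian

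$$
H^t=\max_v\,[b\cdot p+c\cdot q-e^{\lambda t}L].
$$

Moreover, $|\hat u|\le2(\|g\|+K_1)$.

**Step 1** (two solutions). Let $u_1,u_2\in\mathcal M$ and $D=\pi u_1-\pi u_2$. The Hamiltonian $H^t$ is $K_0$-Lipschitz in each gradient variable. Hence $\varphi=\zeta(\hat u_1-\hat u_2)$ satisfies the hypotheses of Proposition 4.2 with $d=C|\zeta'|$. Also

$$
\Phi(0,z)=D(z)-D(0),\qquad N(0,0)=\mathcal N[u_1](0)-\mathcal N[u_2](0).
$$

By (3.4), (4.3) and Lemma 3.4, for every $x$,

$$
|\mathcal D[u_1](x)-\mathcal D[u_2](x)|\le C|\nabla D(x)|+C\varepsilon^\theta I_x(D)+C\eta_0,\tag{4.7}
$$

$$
|(\mathcal Ju_1-\mathcal Ju_2)(x,\cdot)|_V\le C\varepsilon^{-\theta}(\|D\|+\eta_0).\tag{4.8}
$$

**Step 2** (one solution and the cell problem). We claim that $u=S_\tau g$ satisfies

$$
|\mathcal D[u](x)|\le C\varepsilon^\theta\big(I_x(\pi u)+K_1\big)+C\eta_0\|g\|.\tag{4.9}
$$

Apply Proposition 4.2 to $\varphi=\zeta\hat u$, with $d=K_1+2|\zeta'|(\|g\|+K_1)$. Write $p=\nabla\pi u(0)$, $M=K_0|p|+K_1$, and $E_1=I_0(\pi u)+K_1+\eta_0\|g\|$. We obtain

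$$
M\le C\varepsilon^{-\theta}E_1,\qquad \langle|\nabla_x\varphi-p|_V\rangle\le C\varepsilon^\theta E_1 .
$$

Now let $w=w^{0,p}((\tau+t)/\varepsilon,y)$. The function $\tilde\varphi=\zeta(\hat u-\varepsilon w)$ solves (3.3) with

$$
\tilde f_1=\zeta\big[H^t(x,y,\nabla_x\hat u,\nabla w)-H(0,y,p,\nabla w)\big]+\zeta'(\hat u-\varepsilon w).
$$

Lemma 3.4 and the inequality $1-\zeta+\tau|\zeta'|\le C|t|/\tau$ give

$$
|\tilde f_1|_V\le K_0|\nabla_x\varphi-p|_V+CM\big(\min(1,|x|)+|t|/\tau\big)+2|\zeta'|(\|g\|+K_1).
$$

We have $\langle\min(1,|x|)+|t|/\tau\rangle\le C(\varepsilon^{1/\alpha}+\varepsilon\Lambda)\le C\varepsilon^{2\theta}$. Therefore (3.4), applied to $\tilde\varphi$, yields

$$
|\mathcal N[u](0)-\bar H_{\tau/\varepsilon}(0,p)|\le C\varepsilon^\theta E_1+C\eta_0(\|g\|+K_1).
$$

Replacing $\bar H_{\tau/\varepsilon}$ by $\bar H$ costs at most $CMe^{-\gamma\tau/\varepsilon}\le C\varepsilon^\theta E_1$. This proves (4.9).

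**Step 3** (extension). Choose $C_*$ large, and set

$$
\delta=C_*\varepsilon^\theta,\qquad \mathcal P_x(W)=C_*|\nabla W(x)|+\delta I_x(W).
$$

By (4.9), $|\mathcal D[u]|\le\delta$ on $\mathcal M$. Define

$$
G^\varepsilon[W](x)=\min\Big\{\delta,\ \inf_{u\in\mathcal M}\big(\mathcal D[u](x)+\mathcal P_x(W-\pi u)\big)\Big\}.
$$

Then $|G^\varepsilon|\le\delta$, and (2.2) holds because $\mathcal P_x$ is a seminorm. By (4.7),

$$
\|G^\varepsilon[\pi u]-\mathcal D[u]\|\le C\eta_0\qquad(u\in\mathcal M).\tag{4.10}
$$

If $W$ and $\nabla W$ are bounded and continuous in $(t,x)$, then $G^\varepsilon[W(t)](x)$ is upper semicontinuous, hence Borel. The nonlinearity in (2.3) is Lipschitz from $C_b^1$ to the supremum norm. Since $\|\nabla P_sh\|\le Cs^{-1/\alpha}\|h\|$ and $\alpha>1$, Picard iteration gives a unique global solution.

**Step 4** (comparison). Take $\varepsilon$ so small that $\delta\omega\le\nu$. Suppose $W_1,W_2$ solve (2.3) with additional bounded sources $h_1,h_2$, where $h_1-h_2\le h_*$ for a constant $h_*\ge0$. We show that

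$$
W_1(t)-W_2(t)\le e^{-\lambda t}\|(W_1(0)-W_2(0))_+\|+h_*/\lambda.\tag{4.11}
$$

Let $D$ be the left side minus the right side minus $\sigma e^{C_1t}(1+|x|^2)^{1/2}$, with $\sigma>0$. The gradient of $(1+|x|^2)^{1/2}$ is bounded. So are its images under $\mathcal L_1$ and $I_x$, since $\alpha>1$. For large $C_1$, the source in the equation for $D$ therefore satisfies

$$
\partial_tD-\mathcal L_1D\le C|\nabla D|+\delta I_x(D)-\lambda D-\sigma .
$$

The right side is continuous and has at most linear growth.

Suppose $D$ is positive somewhere in $[0,T]\times\mathbb R^n$. It then attains its maximum on this set at a point $(t_0,x_0)$ with $t_0>0$, and $\nabla D(t_0,x_0)=0$. Duhamel's formula gives

$$
\limsup_{s\to0}\int\frac{\mathsf p_s(z)}s\big[D(t_0,x_0)-D(t_0-s,x_0+z)\big]dz\le\delta I_{x_0}(D(t_0))-\sigma .
$$

The integrand is nonnegative. By Fatou's lemma and (3.1), the left side is at least

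$$
\int\big[D(t_0,x_0)-D(t_0,x_0+z)\big]\nu(z)\,dz\ge\delta I_{x_0}(D(t_0)).
$$

This is a contradiction. Letting $\sigma\to0$ proves (4.11), and completes (i).

**Step 5** (accuracy, reconstruction and feedback). By (4.6) and (4.10), $\pi S_tg$ solves (2.3) for $t\ge\tau$ with an additional source bounded by $C\eta_0$. Applying (4.11) in both directions gives

$$
\sup_{t\ge\tau}\|\pi S_tg-W(t)\|\le C\eta_0 .
$$

With the constant of (4.8), define $\Psi^\varepsilon$ component by component:

$$
\Psi^\varepsilon_i[W](x,y)=\inf_{u\in\mathcal M}\big\{(\mathcal Ju)_i(x,y)+C\varepsilon^{-\theta}V(y)\|W-\pi u\|\big\}.
$$

By (4.8), the infimum is finite, and $|\Psi^\varepsilon[\pi u]-\mathcal Ju|\le C\varepsilon^{-\theta}\eta_0V$ on $\mathcal M$. The Lipschitz bound in (iii) is immediate from the formula. Hence

$$
|\mathcal JS_tg-\Psi^\varepsilon[W(t)]|\le C\varepsilon^{-\theta}\eta_0V,\qquad t\ge\tau .
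$$

The components of $\Psi^\varepsilon[W(t)](x,y)$ are upper semicontinuous in $(t,x,y)$, so Lemma 3.2 applies to the resulting feedback. With $c_*=\rho^2/4$, we have $C\varepsilon^{-\theta}\eta_0\le\eta$ for small $\varepsilon$. This proves (ii)–(iv).

**Step 6** (the uncontrolled case). Here $S_\tau$ and $\mathcal D$ are linear, and (4.9) holds with $K_1=0$ for all $g\in C_b^1$. Let $\mathcal X$ be the space of simple maps $x\mapsto g_x\in C_b^1$ that vanish outside a set of finite measure. For $\mathbf g\in\mathcal X$, put

$$
(\mathcal A\mathbf g)(x,z)=(\pi S_\tau g_x)(x+z)-(\pi S_\tau g_x)(x).
$$

Integrating (4.9) gives

$$
\Big|\int\mathcal D[S_\tau g_x](x)\,dx\Big|\le\delta\|\mathcal A\mathbf g\|_{L^1(\omega(z)dxdz)}+C\eta_0\int\|g_x\|\,dx .
$$

View the integral on the left as a linear functional of the pair $(\mathcal A\mathbf g,\mathbf g)$. By the Hahn–Banach theorem, it extends to $L^1(\omega(z)dxdz)\times\mathcal X$ with the same bound. On the first factor, the extension is integration in $dx\,dz$ against a Borel function $j^\varepsilon$ with $|j^\varepsilon|\le\delta\omega$.

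Define $G^\varepsilon$ from $j^\varepsilon$ as in (v). Taking $g_x=\mathbf 1_A(x)g$ for arbitrary sets $A$ of finite measure shows that, for each $u\in\mathcal M$, the bound (4.10) holds almost everywhere. Null sets do not affect Duhamel's formula. Thus the Picard iteration and Steps 4 and 5 apply to this operator, which proves (v). ∎

## 5. Obstructions to reduction

*Proof of Theorem 2.2.* Let $\mu$ be the standard Gaussian measure. The operator $\mathcal L_2=\partial_y^2-y\partial_y$ is self-adjoint on $L^2(\mu)$. Its eigenfunctions are the Hermite polynomials $h_j$, with eigenvalues $-j$. The Feynman–Kac formula gives

$$
S_t\big(e^{i\xi x}h(y)\big)=e^{i\xi x-(|\xi|^\alpha+\lambda)t}\,e^{(t/\varepsilon)(\mathcal L_2+i\varepsilon\xi b)}h .\tag{5.1}
$$

Since $b$ is bounded, analytic perturbation theory [15, Chapters VII and IX] gives, uniformly for small complex $z$ and $r\ge1$,

$$
e^{r(\mathcal L_2+zb)}=e^{r\sigma_0(z)}\Pi_0(z)+e^{r\sigma_1(z)}\Pi_1(z)+O(e^{-3r/2})\tag{5.2}
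$$

in operator norm. The eigenvalues $\sigma_j$ and the rank-one projections $\Pi_j$ are analytic, with $\sigma_j(0)=-j$. Note that $\pi$ is a bounded functional on $L^2(\mu)$.

**Step 1** (a negative fourth cumulant). Since $b$ is odd, $\sigma_0$ is even:

$$
\sigma_0(z)=a_2z^2+a_4z^4+O(z^6).
$$

Let $\mathsf G=\int_0^\infty(Q_r-\mu)\,dr$. Expand the eigenfunction as $1+\sum_jz^j\phi_j$, with $\mu(\phi_j)=0$. Then

$$
\phi_1=\mathsf Gb,\qquad \phi_2=\mathsf G(b\phi_1),\qquad \phi_3=\mathsf G(b\phi_2-a_2\phi_1).
$$

With inner products in $L^2(\mu)$, it follows that

$$
a_2=(b,\mathsf Gb)>0,\qquad a_4=\big(b\,\mathsf Gb,\mathsf G(b\,\mathsf Gb)\big)-(b,\mathsf Gb)(\mathsf Gb,\mathsf Gb).
$$

Interpolation between $L^2$ and $L^\infty$ gives $\|Q_r-\mu\|_{L^4\to L^4}\le2e^{-r/2}$. So $\mathsf G$ is bounded on $L^4(\mu)$, and $a_4$ is a continuous quartic form of $b\in L^4(\mu)$.

For the function $f=h_1+\delta h_3$ we have

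$$
f\,\mathsf Gf=1+(1+4\delta)h_2+\tfrac43\delta h_4+O(\delta^2),
$$

and hence $a_4(f)=8\delta+O(\delta^2)$. Our drift satisfies

$$
b=(1-\vartheta^2/2)(h_1-\vartheta^2h_3/6)+O(\vartheta^4)\quad\text{in }L^4(\mu).
$$

Thus $a_4=-\frac43\vartheta^2+O(\vartheta^4)<0$ for small $\vartheta$.

**Step 2** (proof of (i)). Let $\alpha=2$, and write $\pi S_te^{i\xi x}=m_\xi(t)e^{i\xi x}$ for $\xi=0,1,2$. By (5.1) and (5.2), $m_\xi(t_*)$ stays away from zero. For $0\le s\le1$,

$$
\frac{m_\xi(t_*+s)}{m_\xi(t_*)}=e^{s(l_\xi-\lambda)}+O(e^{-t_*/(2\varepsilon)}),\qquad l_\xi=-(1+a_2\varepsilon)\xi^2+a_4\varepsilon^3\xi^4+O(\varepsilon^5).
$$

Take $(d_0,d_1,d_2)=(\frac32,-2,\frac12)$ and

$$
g=c_2\operatorname{Re}\sum_\xi\frac{d_\xi e^{i\xi x}}{m_\xi(t_*)},
$$

where the constant $c_2>0$ is small enough that $g\in\mathcal B$. Then $\pi S_{t_*}g=c_2(1-\cos x)^2\ge0$. Since $\sum d_\xi=\sum d_\xi\xi^2=0$ and $\sum d_\xi\xi^4=6$,

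$$
(\pi S_{t_*+s}g)(0)=c_2e^{-\lambda s}\big(6a_4\varepsilon^3s+O(\varepsilon^5s+s^2)\big)+O(e^{-t_*/(2\varepsilon)}).
$$

Choose $s$ to be a small fixed multiple of $\varepsilon^3$. The last expression is then at most $-2c_1\varepsilon^6$ for some $c_1>0$. But $\mathcal T(\pi S_{t_*}g)\ge\mathcal T(0)$. So the error at $x=0$ is at least $c_1\varepsilon^6$ for one of the two payoffs $g$ and $0$.

**Step 3** (proof of (ii)). Let $h=b-a_\varepsilon$, with the constant $a_\varepsilon$ chosen so that

$$
m(t)=\pi e^{(t/\varepsilon)(\mathcal L_2+i\varepsilon b)}h
$$

vanishes at $t_*$. By (5.2), $a_\varepsilon\to\mu(b)=0$ and

$$
m(t)=B_0e^{t\sigma_0(i\varepsilon)/\varepsilon}+B_1e^{t\sigma_1(i\varepsilon)/\varepsilon}+O(e^{-3t/(2\varepsilon)}),\qquad B_1\to\mu(yb)\int y\pi\,dy\ne0 .
$$

Here $\sigma_0(i\varepsilon)/\varepsilon\to0$ and $\sigma_1(i\varepsilon)\to-1$. The condition $m(t_*)=0$ therefore forces $|B_0|\ge e^{-5t_*/(4\varepsilon)}$. At time $2t_*$, the other two terms are $O(e^{-3t_*/(2\varepsilon)})$. By (5.1), a small fixed multiple of $\operatorname{Re}(e^{ix}h(y))$ has the required properties. ∎

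## 6. Concluding remarks.

In the example of Section 5, the averaged equation misses the term $-a_2\varepsilon\xi^2$ in the evolution of each Fourier mode, so its error is of order $\varepsilon$. With Brownian slow noise, no order-preserving correction removes the error to all orders. With stable slow noise of index $1<\alpha<2$, Theorem 2.1 provides such a correction. The difference lies in the inequality $\delta\omega\le\nu$: a small signed correction can be absorbed by jumps that are already present.

Several questions remain. The exponent $\kappa$ is small, and we do not claim that it is optimal; Theorem 2.2(ii) only excludes exponents above $1$. The operator $G^\varepsilon$ is defined by an infimum over short-time problems, and we give no efficient way to compute it. We do not claim that the reduced operator is convex, so a description by a single controller remains open. Finally, the proof does not cover $\alpha\le1$ or multiplicative noise.

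## Appendix A. Proof of Lemma 3.1.

For $1\le q<\alpha_2$, the second differences of $V^q$ with increment $z$ are bounded by $C\min(|z|^2,|z|^q)$. Hence $(\mathcal L_2+e\cdot\nabla)V^q\le-\frac\beta2V^q+C$, and

$$
T_{r,r+s}V^q\le e^{-\beta s/2}V^q+C.\tag{A.1}
$$

The same moment bound holds for any adapted drift perturbation bounded by $K_0$.

By (3.2) and (A.1), $|\nabla Q_sh|_V\le Cs^{-1/\alpha_2}|h|_V$ for $s\le1$. For smooth $h$, insert this in

$$
T_{r,r'}h=Q_{r'-r}h+\int_r^{r'}Q_{s-r}\big(e(s)\cdot\nabla T_{s,r'}h\big)\,ds .
$$

The singular Gronwall inequality, followed by approximation of $h$, gives

$$
|\nabla T_{r,r+s}h|_V\le Cs^{-1/\alpha_2}|h|_V,\qquad 0<s\le1.\tag{A.2}
$$

In particular, there is a small ball $O$, independent of $e$, such that any two laws $T_{r,r+1}(y,\cdot)$ with $y\in O$ have common mass at least $1/2$.

Next, from any fixed ball, the process lies in $O$ one time unit later with probability bounded below uniformly in $e$. For $\alpha_2=2$, this follows from Girsanov's theorem. For $\alpha_2<2$, use (A.1) to choose a ball $O'\supset O$ that contains the process with probability at least $1/2$ at each time. Take a smooth nonzero function $0\le h\le1$ supported in $O$. The continuous function $\mathcal L_2h-K_0|\nabla h|$ is strictly positive on $\{h=0\}$. By compactness, for some $C',c'>0$,

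$$
\mathcal L_2h-K_0|\nabla h|+C'h\ge c'\mathbf 1_{O'} .
$$

Itô's formula then gives $T_{r,r+1}h\ge c'e^{-C'}/2$ on the starting ball.

We finish with the weighted-distance argument of Hairer and Mattingly [12]. Write $\Sigma=V(y)+V(y')$. With the constant of (A.1), choose $R_1$ so that $e^{-\beta}\Sigma+2C\le e^{-\beta/2}\Sigma$ when $\Sigma\ge R_1$. When $\Sigma\le R_1$, the preceding two paragraphs show that the laws $T_{r,r+2}(y,\cdot)$ and $T_{r,r+2}(y',\cdot)$ have common mass at least some $\delta_0>0$.

Consider the distance $\mathbf 1_{y\ne y'}(1+\sigma\Sigma)$. Under maximal coupling, its expectation after two time units is at most $1+\sigma e^{-\beta/2}\Sigma$ if $\Sigma\ge R_1$. Otherwise it is at most $1-\delta_0+\sigma(R_1+2C)$. For small $\sigma$ this is a strict contraction, uniformly in $r$ and $e$. Iteration gives

$$
|T_{0,r}h(y)-T_{0,r}h(y')|\le Ce^{-3\gamma r}\big(V(y)+V(y')\big)|h|_V
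$$

for some $\gamma>0$. This proves the first estimate of the lemma. The second is (A.2) for $r\le1$. For $r>1$, apply (A.2) to $T_{0,1}(T_{1,r}h-\pi T_{1,r}h)$. ∎

## Appendix B. Proof of Lemma 3.2.

Fix $\varepsilon$. By (3.1) and (3.2), the gradient bound for $P_s\otimes Q_{s/\varepsilon}$ has an integrable singularity at $s=0$. Since $H$ is Lipschitz in $(p,q)$, Picard iteration gives a unique global solution $u$ of (1.2).

Approximate $g$ and the continuous source $H-\lambda u$, boundedly and locally uniformly, by smooth compactly supported functions. The corresponding linear equations have classical solutions with bounded spatial derivatives. By (3.1) and (3.2), these solutions and their gradients converge pointwise for $t>0$, and the gradients are dominated by a multiple of $1+t^{-a}$. We may therefore pass to the limit in the expectation of Itô's formula. The same argument applies to any solution with bounded continuous source. Here it gives

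$$
u(T,x,y)-J(v;T,x,y)=\mathbb E\int_0^Te^{-\lambda s}\,\Xi(T-s,X_s,Y_s,v_s)\,ds,\tag{B.1}
$$

where

$$
\Xi=H(x,y,\nabla_xu,\varepsilon^{-1}\nabla_yu)-b\cdot\nabla_xu-\varepsilon^{-1}c\cdot\nabla_yu+L\ge0 .
$$

In particular, $u$ dominates the payoff of every control.

For the sampled feedback, $\Xi\le4K_0\delta V(Y_s)$ at each sampling time. The function $\Xi$ is bounded and continuous. For fixed $\varepsilon$ and $T$, the controlled states are tight and continuous in probability, uniformly over controls and times. Hence replacing $s$ in $\Xi$ by the preceding sampling time changes (B.1) by $o(1)$ as $h\to0$. Since $\mathbb EV(Y_s)\le CV(y)$ by (A.1), the upper limit of (B.1) is at most $C\delta V(y)/\lambda$. Taking the exact gradient, so that $\delta=0$, identifies $u$ with the value function. ∎
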